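\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\by}{\bm{y}}
\newcommand{\word}[1]{\mathbf{#1}}
\newcommand{\ew}{\varnothing}
\newcommand{\proj}[1]{|_{\word{#1}}}
\newcommand{\shu}{\mathbin{\sqcup\mkern-3.2mu\sqcup}}
\newcommand{\sP}{\hat{\mathbb{P}}}
\newcommand{\sZ}{\hat{\mathbb{Z}}}

\title{Regularized signature Riccati equations for hedging path-dependent options below a critical permanent impact}
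\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-quadratic variation hedging in a Bachelier market with volatility $\sigma$, temporary impact $\eta$ and permanent impact $\nu$, for a trader with risk aversion $\lambda$. Abi Jaber, Hainaut and Motte expressed the optimal hedge of a signature payoff through an infinite-dimensional Riccati equation, under solvability and convergence hypotheses that they checked in linear-quadratic cases. We assume instead that $\nu^2<2\eta\lambda\sigma^2$. Then, for every maturity and every path-dependent payoff with moments of all orders, an optimal hedge exists in the weak formulation. It is unique in law exactly when the indifference price is differentiable in the initial inventory. A regularized finite-dimensional version of the Riccati equation is globally solvable. When its truncation order tends to infinity and the regularization is then removed, it recovers the price, and its signature feedback is asymptotically optimal and converges to the optimal hedge if the latter is unique. The threshold cannot be raised: above it, a cubic payoff already has infinite value.
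\end{abstract}

\noindent\textsc{Keywords:} path-signatures, permanent market impact, nonconvex stochastic control, Riccati equations, verification theorem.

\section{Introduction}

A large trader who hedges an option moves the price on which the option is written. Temporary impact only makes her trades expensive. Permanent impact also changes the payoff she owes and the delta she tries to follow. Her target then depends on her own control, and for a nonlinear delta the hedging problem need not be convex.

European claims under market impact have been studied through partial differential equations, for instance by \citet{AL,GP,EN}; the effect of hedging on the payoff is also the subject of \citet{IS}. General claims were treated by \citet{BSV} in the absence of permanent impact. \citet{AHM} combined path-dependence with both kinds of impact. Their main result is a verification theorem for payoffs that are linear in a truncated signature. It assumes that a Riccati equation on the extended tensor algebra has a solution, that the associated signature series converge and are integrable along every admissible strategy, and that the closed-loop equation has an admissible solution. It then reads the value and the optimal feedback from that solution. These hypotheses are checked there for $\nu=0$ and for European quadratic payoffs. The first version of that paper also proves existence and uniqueness under a monotonicity condition, which is likewise checked in linear-quadratic cases.

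We prove a verification theorem whose only structural hypothesis is
\[
\nu^2<2\eta\lambda\sigma^2 .
\]
This inequality already appears in the quadratic example of \citet{AHM}. It involves neither the payoff nor the maturity, and for their baseline parameters it reads $10^{-6}<8\cdot10^{-5}$. The payoff may be any measurable functional with moments of all orders. Besides signature payoffs, this covers the European, Asian, one-touch and look-back options that they consider numerically.

The main idea is to compare strategies along the same \emph{impacted} price path. By Girsanov's theorem, permanent impact then changes only the probability measure. The delta is the same for all strategies, so its regularity plays no role, and the remaining state is the scalar inventory. We show that optimal inventories started from different points never meet, and that ordered optimal inventories with the same initial position and marginal cost never separate. We also obtain an exponential bound on the optimal speed. It shows that a large speed limit costs little, and under a speed limit the Riccati equation admits a stable truncation.

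The closest work on signatures falls into three groups.
\begin{itemize}
\item Riccati equations: \citet{AASa,AASb} prove existence and local convergence, with a recentering procedure, for a scalar controlled Brownian motion and a class of signature rewards. They also show that global convergence fails in general. Their method represents the value as a log-Laplace transform. It does not apply here, because the inventory is controlled but carries no noise.
\item Parametrized controls: \citet{BBHRN} and \citet{ABS} optimize directly over signature controls, the latter for linear-quadratic problems.
\item Backward equations: regression schemes are classical \citep{GLW}, and \citet{ARR} use regression on signatures. See \citet{BBRRT} for signature expansions of certain backward equations.
\end{itemize}
We borrow the compactness method from \citet{ENJ}, the Girsanov form of the maximum principle from the theory presented in \citet{CZ}, and a coupling from \citet{YW}. Vanishing viscosity and exponential transforms are standard tools. In the deterministic calculus of variations, non-crossing of minimizers and the link between uniqueness and differentiability are classical \citep{CS}. Their usual proofs rest on uniqueness for the Euler--Lagrange differential equation, which is not available in our setting.

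Our results are the following. The first two assume $\nu^2<2\eta\lambda\sigma^2$ and a payoff with moments of all orders.
\begin{itemize}
\item \textbf{Existence and an exact criterion for uniqueness}: In the weak formulation there is an optimal hedge that is a feedback of the observed price. The optimal hedge is unique in law if and only if the indifference price is differentiable in the initial inventory, hence for all but countably many inventories. The price is locally Lipschitz in the payoff for a suitable $L^q$ norm (Theorem~\ref{thm:exist}).
\item \textbf{Verification without solvability or convergence hypotheses}: A regularized Riccati equation on the truncated tensor algebra and its closed-loop equation are globally well posed. In an iterated limit, they give the value and, when it is unique, the optimal speed (Theorem~\ref{thm:main}).
\item \textbf{Sharpness}: The value can be infinite when $\nu^2>2\eta\lambda\sigma^2$, and uniqueness can fail below the threshold (Propositions~\ref{prop:above} and~\ref{prop:kink}). The original Riccati system, read coefficient by coefficient, has solutions producing any prescribed price (Proposition~\ref{prop:formal}).
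\end{itemize}
We do not prove convergence of the signature series of the unregularized equation, and we do not treat the equality case $\nu^2=2\eta\lambda\sigma^2$.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:sig} recalls signatures and the Riccati equation. Section~\ref{sec:main} contains the main results. The proofs of the lemmas are collected in Section~\ref{sec:proofs}.

\section{Bachelier model with market impact and general payoffs}\label{sec:model}

Let $T,\sigma,\eta,\nu,\lambda>0$ and $\mu,S_0\in\R$ be the model parameters, and put $\kappa:=\lambda\sigma^2$. Consider a filtered probability space $(\Omega,\F,(\F_t),Q)$ with the usual conditions, a Brownian motion $W$ and a progressively measurable speed $\theta$. For an initial inventory $x$, set
\[
S_t=S_0+\mu t+\sigma W_t,\qquad X_t=x+\int_0^t\theta_s\,ds,\qquad P_t=S_t+\nu(X_t-x).
\]
Trades are executed at the price $P_t+\eta\theta_t$. Let $\W$ be the law of $S$ on $C([0,T])$ and $\|\cdot\|_q$ the norm of $L^q(\W)$. F\"ollmer's entropy inequality \citep[Proposition~1]{Lehec} states that
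\begin{equation}\label{eq:entropy}
\mathrm{Ent}\big(\mathrm{Law}(P)\,|\,\W\big)\le\frac{\nu^2}{2\sigma^2}\,\E\int_0^T\theta_t^2\,dt .
\end{equation}
When the right side is finite, functionals defined $\W$-a.s.\ can therefore be evaluated along $P$. The letter $C$ denotes constants that may change from line to line.

\subsection{The hedging problem}

A \emph{payoff} is a Borel functional $H$ of the price path such that $\|H\|_q<\infty$ for all $q<\infty$. Martingale representation under the driftless law gives $H(P)=h+\int_0^T\Delta_t(P)\,dP_t$, where $h$ is the Bachelier price and $\Delta$ is a progressive functional. Write $\|\Delta\|_r$ for the $L^r(\W)$ norm of $(\int_0^T\Delta_t^2dt)^{1/2}$. The densities between $\W$ and the driftless law have all moments. Hence the H\"older and Burkholder--Davis--Gundy (BDG) inequalities give
\begin{equation}\label{eq:bdg}
|h|+\|\Delta\|_r\le C_{q,r}\|H\|_q,\qquad 2\le r<q.
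\end{equation}

Let $Y_t:=X_t-\Delta_t(P)$. A \emph{strategy} consists of a filtered space, a Brownian motion and a speed as above, with $\E\int_0^T(\theta_t^2+Y_t^2)dt<\infty$. This is the weak formulation; Theorem~\ref{thm:main}(iii) shows that fixing the space gives the same value. As in \citet{AL} and \citet{AHM}, the option is marked at its Bachelier price. With initial wealth $w$, the P\&L is $R_t=w-h+\int_0^tY_s\,dP_s-\eta\int_0^t\theta_s^2ds$. Thus
\[
\E\Big(R_T-\frac\lambda2[R,R]_T\Big)=w-h-\C(\theta),\qquad \C(\theta):=\E\int_0^T\ell_0(\theta_t,Y_t)\,dt,
\]
where
\[
\ell_0(\theta,y):=\eta\theta^2-(\mu+\nu\theta)y+\frac\kappa2y^2 .
\]
Let $v(x)$ be the infimum of $\C$ over strategies started from $x$. The value of the hedging problem is $w-h-v(x)$, and the indifference price is $\pi=h+v(x)$. Uniqueness of an optimal strategy means uniqueness of the law of $(P,X)$.

Put $W^0_t:=(P_t-S_0-\mu t)/\sigma$. Suppose that $W^0$ is a Brownian motion under a measure $Q^0$ and that the stochastic exponential
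\begin{equation}\label{eq:density}
D^\theta:=\mathcal E\Big(\frac\nu\sigma\int_0^\cdot\theta_t\,dW^0_t\Big)
\end{equation}
is a $Q^0$-martingale. Under $D_T^\theta Q^0$, the process $W=W^0-\frac\nu\sigma\int_0^\cdot\theta_t\,dt$ is then a Brownian motion, and $P$ is the price generated by $\theta$. A \emph{price feedback} is a strategy obtained in this way from $Q^0=\W$, the augmented filtration of $P$ and a progressive functional $\theta=\vartheta(P)$.

\subsection{Key observation below the critical impact}

Our standing condition is
\begin{equation}\label{eq:sub}
\nu^2<2\eta\kappa .
\end{equation}
It says that the quadratic part of $\ell_0$ is positive definite. With $c:=\eta\mu^2/(2\eta\kappa-\nu^2)$, the function $\ell:=\ell_0+c$ has minimum zero. Writing $\ell_\theta,\ell_y$ for its partial derivatives, we have
\begin{equation}\label{eq:ell}
\theta^2+y^2\le C(1+\ell),\qquad \ell_\theta^2\le4\eta\ell,\qquad \ell_y^2\le2\kappa\ell .
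\end{equation}
Moreover, $\sqrt{\C(\theta)+cT}$ is the distance from $(\theta,Y)$ to a constant, for a Hilbert norm equivalent to that of $L^2(dt\otimes dQ;\R^2)$. We call this the \emph{distance property}. It does not make $\C$ convex, since $Y$ is nonlinear in $\theta$.

Using the same speed from another inventory $x'$ leaves $P$ unchanged and adds to the cost
\begin{equation}\label{eq:shift}
(x'-x)\,\E\int_0^T\ell_y(\theta_t,Y_t)\,dt+\frac{\kappa T}2(x'-x)^2 .
\end{equation}
So $v(x)-\kappa Tx^2/2$ is an infimum of affine functions, and it is finite because $-cT\le v(x)\le\C(0)$. It is therefore concave. In particular, $v$ is continuous, has one-sided derivatives $v'(x\pm)$, and is differentiable outside a countable set.

\section{Reminder on signatures and the Riccati equation}\label{sec:sig}

The space $T^N(\R^d)$ is spanned by the words of length at most $N$ in the letters $\word1,\dots,\word d$, including the empty word $\ew$. We give it the Euclidean norm $|\cdot|$ of the coefficients. Concatenation is denoted by $\otimes$, and projections are defined by $(\bb\proj u)^{\word v}=\bb^{\word{vu}}$. The signature $\mathbb X_t$ of a continuous semimartingale $(X^1,\dots,X^d)$ assigns to each word the corresponding iterated Stratonovich integral over $[0,t]$. The shuffle product $\shu$, the sum of all order-preserving interlacings of two words, satisfies $\langle\ba,\mathbb X_t\rangle\langle\bb,\mathbb X_t\rangle=\langle\ba\shu\bb,\mathbb X_t\rangle$. For $\bb\in C^1([0,T];T^N(\R^d))$, It\^o's formula reads
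\begin{equation}\label{eq:ito}
d\langle\bb_t,\mathbb X_t\rangle=\langle\dot\bb_t,\mathbb X_t\rangle dt+\sum_i\langle\bb_t\proj i,\mathbb X_t\rangle dX^i_t+\frac12\sum_{i,j}\langle\bb_t\proj{ji},\mathbb X_t\rangle d[X^j,X^i]_t .
\end{equation}

For a time-augmented Brownian motion with constant drift, the variables $\langle\bb,\mathbb X_t\rangle$ are dense in $L^q(\sigma(X_s,s\le t))$ for $1\le q<\infty$; compare \citet{CP}. Indeed, they form an algebra containing the jointly Gaussian variables $\int_0^ts^kdX^i_s$. These generate the $\sigma$-field, and polynomials are dense in Gaussian $L^q$ spaces.

Let $\sP$ be the signature of $(t,P_t)$. A \emph{signature payoff} is $H=\langle\xi,\sP_T\rangle$ with $\xi\in T^M(\R^2)$ for some $M$. By \eqref{eq:ito}, its delta is $\langle\xi_t\proj2,\sP_t\rangle$, where $\xi_t$ is the solution, polynomial in $t$, of
\[
\dot\xi_t=-\xi_t\proj1-\frac{\sigma^2}2\xi_t\proj{22},\qquad\xi_T=\xi .
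\]
Let the letter $\word3$ stand for the inventory, and set
\begin{equation}\label{eq:ya}
\by_t:=\word3+x\ew-\xi_t\proj2,\qquad \ba_t:=\frac1{2\eta}\big(\nu\by_t-\nu\bpsi_t\proj2-\bpsi_t\proj3\big).
\end{equation}
The Riccati equation of \citet{AHM}, for a series $\bpsi_t$ indexed by all words, is
\begin{equation}\label{eq:riccati}
\dot\bpsi_t=-\bpsi_t\proj1-\frac{\sigma^2}2\bpsi_t\proj{22}-\frac\kappa2\by_t\shu\by_t+\mu(\by_t-\bpsi_t\proj2)+\eta\,\ba_t\shu\ba_t,\qquad\bpsi_T=0 .
\end{equation}
Under the hypotheses recalled in the introduction, they prove that $v(x)=\bpsi_0^\ew$ and that the optimal speed is $\ba_t$ paired with the signature of $(t,P_t,X_t)$. The next statement adapts Tychonoff's construction for the heat equation. It shows that solving \eqref{eq:riccati} does not by itself determine the price.

\begin{prop}\label{prop:formal}
For every signature payoff and every $r\in\R$, equation \eqref{eq:riccati} has a solution with $C^\infty$ coefficients on $[0,T]$ such that $\bpsi_0^\ew=r$.
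\end{prop}

\begin{proof}
The equation for a word $\word v$ has the form $\frac{\sigma^2}2\bpsi^{\word{v22}}=-\dot\bpsi^{\word v}+F_{\word v}$. Here $F_{\word v}$ is a polynomial in $t$ and in the coefficients of words of length at most $|\word v|+1$. Recursion on the power of $T-t$ gives a formal power series solution with zero constant term. For each word not ending in $\word{22}$, use Borel's lemma to choose a smooth function with this Taylor series at $T$. We may impose $\bpsi_0^\ew=r$. Define the remaining coefficients from the equations, by induction on the length. They too have the prescribed Taylor series, so they vanish at $T$.
\end{proof}

\section{Mean-quadratic variation hedging below the critical impact}\label{sec:main}

Condition \eqref{eq:sub} is assumed from now on, except in Proposition~\ref{prop:above}.

\subsection{Existence and uniqueness without convexity}

We need five lemmas, all proved in Section~\ref{sec:proofs}. The first shows in particular that optimal strategies exist.

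\begin{lem}\label{lem:compact}
Let $x_n\to x$, and let $\theta^n$ be strategies started from $x_n$ with $\C(\theta^n)\to v(x)$. Along a subsequence, copies of $(P^n,X^n)$ can be realized on one probability space together with an optimal strategy $\theta$ started from $x$, so that $(\theta^n,Y^n)\to(\theta,Y)$ in $L^2(dt\otimes dQ)$. Moreover, $G(P^n)\to G(P)$ in probability for every Borel map $G$ with values in a Polish space.
\end{lem}

For an optimal strategy, define the c\`adl\`ag processes
\[
V_t:=\E\Big(\int_t^T\ell(\theta_s,Y_s)ds\,\Big|\,\F_t\Big),\qquad u_t:=\E\Big(\int_t^T\ell_y(\theta_s,Y_s)ds\,\Big|\,\F_t\Big).
\]
Projecting the continuous martingale part of $V$ on $W$, write
\begin{equation}\label{eq:V}
dV_t=-\ell(\theta_t,Y_t)dt+\sigma z_t\,dW_t+dM^\perp_t,
\end{equation}
where $M^\perp$ is a local martingale with $[M^\perp,W]=0$. Thus $z$ and $u$ measure the sensitivity of the remaining cost to the price and to the inventory. For a price feedback, martingale representation gives $M^\perp=0$, and $V,u$ are continuous. Let $m_t$ be the continuous $\W$-martingale with terminal value $\int_0^T\Delta_s^2ds$, evaluated along $P$.

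\begin{lem}\label{lem:foc}
Every optimal strategy satisfies
\begin{gather}
\theta_t=\frac1{2\eta}\big(\nu Y_t-\nu z_t-u_t\big),\qquad dt\otimes dQ\text{-a.e.},\label{eq:foc}\\
u_t^2\le2\kappa TV_t,\qquad 0\le V_t\le C(1+X_t^2+m_t),\qquad t\le T.\label{eq:bounds}
\end{gather}
There is a measure $Q^0\sim Q$ under which $W^0$ is a Brownian motion and $Q=D^\theta_TQ^0$.
\end{lem}

The \emph{kernel} $K(p,\cdot)$ of an optimal strategy is the $Q^0$-conditional law of $X$ given $P=p$. It is non-anticipative, because $W^0$ is a Brownian motion in the given filtration. By \eqref{eq:density}, it determines the law of the strategy. If it is a.s.\ a Dirac mass, then the strategy has the law of a price feedback.

\begin{lem}\label{lem:order}
Let $K^1,K^2$ be the kernels of optimal strategies started from $x_1<x_2$. For $\W$-a.e.\ $p$, the measure $K^1(p,\cdot)\otimes K^2(p,\cdot)$ is concentrated on $\{X^1_t<X^2_t\text{ for all }t\le T\}$.
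\end{lem}

\begin{lem}\label{lem:branch}
Consider two optimal price feedbacks started from $x$, with $X^1\le X^2$ $\W$-a.s. If $u^1_0=u^2_0$, then $X^1=X^2$ $\W$-a.s.
\end{lem}

Let $v_L(x)$ be the infimum of $\C$ over strategies with $|\theta|\le L$.

\begin{lem}\label{lem:int}
There are $\beta,C>0$, depending only on the model parameters, such that every optimal price feedback $\vartheta$ satisfies
\begin{equation}\label{eq:exp}
\E^Q\exp\Big(\beta\int_0^T(\vartheta_t^2+Y_t^2)dt\Big)+\E^\W\big[(D^\vartheta_T)^{1+\beta}\big]\le Ce^{C|v(x)|}.
\end{equation}
If such a feedback exists, then $v_L(x)\to v(x)$ as $L\to\infty$. If moreover $H$ is a signature payoff, then $\E^Q\int_0^T|\vartheta_t|^rdt<\infty$ for all $r\ge1$, and $v_L(x)-v(x)=O(1/L)$.
\end{lem}

\begin{thm}\label{thm:exist}
Assume \eqref{eq:sub}. Let $H$ be a payoff and $x\in\R$.
\begin{enumerate}[label=(\roman*)]
\item There are optimal price feedbacks $\vartheta^-,\vartheta^+$ with $u_0^\pm=v'(x\pm)$. Their inventories enclose that of every optimal strategy: $X^-(P)\le X\le X^+(P)$ a.s.
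\item The optimal strategy is unique if and only if $v$ is differentiable at $x$. This holds for all but countably many $x$.
\item There is $q<\infty$, depending only on the model parameters, such that any two payoffs satisfy $|\pi(H)-\pi(H')|\le C\|H-H'\|_q$. An optimal price feedback for $H'$, when used for $H$, has cost at most $v(x)+C\|H-H'\|_q$. Here $C$ depends on the model parameters, on $x$, and on a bound for $\|H\|_q+\|H'\|_q$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: a countable exceptional set.} Fix a rational $t\le T$. For an optimal kernel $K$, let $\underline k_K(p)\le\overline k_K(p)$ be the essential infimum and supremum of $\arctan X_t$ under $K(p,\cdot)$. Consider the interval
\[
I_t(x):=\Big[\inf_K\E^\W\underline k_K,\ \sup_K\E^\W\overline k_K\Big],
\]
where $K$ ranges over the optimal kernels at $x$. By Lemma~\ref{lem:order}, $\max I_t(x_1)\le\min I_t(x_2)$ when $x_1<x_2$. Hence, for $x$ outside a countable set $\mathcal N$, all these intervals are points. Every optimal kernel at such an $x$ is a Dirac mass.

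A mixture of two optimal laws is again optimal, so its inventory is also a function of $P$. Under both laws the distribution of $P$ is equivalent to $\W$, so the two kernels coincide. Thus, for $x\notin\mathcal N$, the optimal strategy is unique and is a price feedback. Denote its inventory by $\Phi^x(P)$.

\emph{Step 2: proof of (i).} Let $x_n\notin\mathcal N$ decrease strictly to $x$. By Lemma~\ref{lem:order}, $\Phi^{x_n}$ decreases $\W$-a.s.\ to a finite limit $X^+$, and $X\le X^+(P)$ for every optimal strategy at $x$. Apply Lemma~\ref{lem:compact} to the optimal strategies at $x_n$. By \eqref{eq:entropy} and \eqref{eq:ell}, the laws of $P^n$ are uniformly absolutely continuous with respect to $\W$. Therefore $\Phi^{x_n}_t(P^n)-X^+_t(P^n)\to0$ in probability. Also $X^+_t(P^n)\to X^+_t(P)$ in probability. The limiting optimal strategy thus has inventory $X^+(P)$, and it defines $\vartheta^+$.

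By \eqref{eq:shift}, $u_0^n-\kappa Tx_n$ is a supergradient at $x_n$ of the concave function $v(x)-\kappa Tx^2/2$. Hence $u^n_0\to v'(x+)$. The $L^2$ convergence in Lemma~\ref{lem:compact} gives $u^n_0\to u^+_0$. An increasing sequence yields $\vartheta^-$ in the same way.

\emph{Step 3: proof of (ii).} If $v'(x-)\ne v'(x+)$, the two feedbacks have different values of $\E\int_0^T\ell_y\,dt$, hence different laws. Otherwise Lemma~\ref{lem:branch} gives $X^-=X^+$, and by (i) there is only one optimal kernel.

\emph{Step 4: proof of (iii).} Let $q:=3+2/\beta$. The bounds $-cT\le v\le\C(0)$ and \eqref{eq:bdg} control both values. Let $Q'$ be the law of an optimal price feedback for $H'$. By H\"older's inequality, \eqref{eq:exp} and \eqref{eq:bdg},
\[
\E^{Q'}\int_0^T|\Delta_t-\Delta'_t|^2dt\le C\|\Delta-\Delta'\|_{2+2/\beta}^2\le C\|H-H'\|_q^2 .
\]
By the distance property, the costs of this feedback for $H$ and for $H'$ differ by at most $C\|H-H'\|_q$. Exchange the two payoffs and use \eqref{eq:bdg} for $h-h'$ to obtain both claims.
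\end{proof}

\begin{rem}[European payoffs]
If $\Delta_t$ is a function of $(t,P_t)$ and $v$ is differentiable at $x$, the optimal speed is adapted to $W$, so it exists on every filtered space. Indeed, take two optimal inventories that are conditionally independent given $W$. Their minimum and maximum have the same total cost as the original pair, so both are optimal. They therefore have the same law and must coincide. For other payoffs we assert only weak existence.
\end{rem}

\subsection{Verification result using finite-dimensional Riccati equations}

Fix a payoff $H$. For $N\ge2$, choose $\xi^N\in T^{\lfloor N/2\rfloor}(\R^2)$ such that
\begin{equation}\label{eq:approx}
\|\langle\xi^N,\sP_T\rangle-H\|_5\longrightarrow0 .
\end{equation}
This is possible by density. For a signature payoff, one can take $\xi^N=\xi$ for large $N$.

Let $\eps\in(0,1]$, and let $B$ be a Brownian motion independent of $W$, simulated by the trader. Denote by $\sZ^\theta$ the signature of $(t,P_t,X_t+\eps B_t)$. The noise $\eps B$ enters only this signature; it is not traded. In particular, $\sZ^0$ is the signature of $(t,S_t,x+\eps B_t)$. Put
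\[
g(a):=\max_{|\theta|\le1/\eps}(2\theta a-\theta^2).
\]
This function is Lipschitz and equals $a^2$ for $|a|\le1/\eps$. The maximum is attained at $[a]_\eps$, the projection of $a$ on $[-1/\eps,1/\eps]$. We replace the shuffle square by the ridge regression
\begin{equation}\label{eq:Q}
\mathcal Q_t(\ba):=\operatorname*{argmin}_{\bb\in T^N(\R^3)}\Big\{\E\Big[\big(g(\langle\ba,\sZ^0_t\rangle)-\langle\bb,\sZ^0_t\rangle\big)^2\Big]+\frac{|\bb|^2}N\Big\}.
\end{equation}
Without the speed limit and the penalty, $\ba\shu\ba$ would be a minimizer whenever it belongs to $T^N(\R^3)$. Define $\by,\ba$ by \eqref{eq:ya} with $\xi=\xi^N$. The \emph{regularized Riccati equation} is the ordinary differential equation in $T^N(\R^3)$
\begin{equation}\label{eq:reg}
\begin{aligned}
\dot\bpsi_t&=-\bpsi_t\proj1-\frac{\sigma^2}2\bpsi_t\proj{22}-\frac{\eps^2}2\bpsi_t\proj{33}-\frac\kappa2\by_t\shu\by_t+\mu(\by_t-\bpsi_t\proj2)+\eta\,\mathcal Q_t(\ba_t),\\
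\bpsi_T&=0 .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:sub}. Let $H$ be a payoff, let $x\in\R$, and let $\xi^N$ satisfy \eqref{eq:approx}. For all $\eps$ and $N$, equation \eqref{eq:reg} has a unique solution $\bpsi^{\eps,N}$ on $[0,T]$, and the feedback equation
\begin{equation}\label{eq:feedback}
\theta_t=\Big[\frac1{2\eta}\big\langle\nu\by_t-\nu\bpsi^{\eps,N}_t\proj2-\bpsi^{\eps,N}_t\proj3,\ \sZ^\theta_t\big\rangle\Big]_\eps
\end{equation}
has a unique solution $\theta^{\eps,N}$, adapted to $(W,B)$. Let $P^{\eps,N}$ be its price process.
\begin{enumerate}[label=(\roman*)]
\item The equation gives the value, and the feedback is asymptotically optimal:
\[
\lim_{\eps\to0}\limsup_{N\to\infty}\Big(\big|(\bpsi^{\eps,N}_0)^\ew-v(x)\big|+\big|\C(\theta^{\eps,N})-v(x)\big|\Big)=0 .
\]
For a signature payoff, the inner upper limit is $O(\eps)$.
\item If $v$ is differentiable at $x$ and $\vartheta$ is the optimal price feedback, then
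\[
\lim_{\eps\to0}\limsup_{N\to\infty}\E\Big(1\wedge\int_0^T\big|\theta^{\eps,N}_t-\vartheta_t(P^{\eps,N})\big|^2dt\Big)=0 .
\]
\item On any given filtered space, $v(x)$ is the infimum of $\C$ over bounded speeds adapted to $W$.
\end{enumerate}
\end{thm}

\begin{proof}
In Steps 1--3, $\eps$ is fixed and $o(1)$ refers to $N\to\infty$.

\emph{Step 1: well-posedness.} Let $G_t$ be the Gram matrix of the truncated signature $\sZ_t^{0,\le N}$. Then
\[
\mathcal Q_t(\ba)=(G_t+N^{-1}I)^{-1}\,\E\big[g(\langle\ba,\sZ^0_t\rangle)\,\sZ_t^{0,\le N}\big].
\]
This is continuous in $t$ and Lipschitz in $\ba$, uniformly in $t$. So \eqref{eq:reg} has a unique global solution. Under \eqref{eq:feedback}, the truncated signature solves a stochastic differential equation with locally Lipschitz coefficients. They have linear growth because $[\cdot]_\eps$ is bounded. This gives a unique strong solution.

\emph{Step 2: the regression error vanishes.} For $f\in L^2(\F_t^{W,B})$, let $\Pi^N_tf:=\langle\bb,\sZ^0_t\rangle$, where $\bb$ solves \eqref{eq:Q} with $f$ in place of $g(\langle\ba,\sZ^0_t\rangle)$. The normal equations give $\E(\Pi^N_tf)^2\le\E(f\,\Pi^N_tf)$, so $\Pi^N_t$ is a linear contraction. Comparison with a fixed tensor, together with density, gives $\Pi_t^Nf\to f$ in $L^2$. By dominated convergence, $\Pi^N\to I$ strongly on square-integrable progressive processes.

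Let $\Delta^N$ be the delta of $\langle\xi^N,\sP_T\rangle$. Put
\[
\tilde Y:=x+\eps B-\Delta(S),\qquad F:=\int_0^T\ell_0(0,\tilde Y_t)dt,
\]
and define $\tilde Y^N,F^N$ in the same way from $\Delta^N$. By \eqref{eq:bdg} and \eqref{eq:approx}, $\|\Delta^N-\Delta\|_4\to0$, so $F^N\to F$ in $L^2$. A backward equation with Lipschitz driver and square-integrable data has a unique square-integrable solution \citep{PP}. Let $(J,\tilde z,\tilde u)$ be the solution of
\[
dJ_t=\eta g(a_t)dt+\sigma\tilde z_tdW_t+\eps\tilde u_tdB_t,\qquad J_T=F,\qquad a:=\frac{\nu\tilde Y-\nu\tilde z-\tilde u}{2\eta}.
\]
Write $\bpsi=\bpsi^{\eps,N}$ and $J^N_t:=\langle\bpsi_t,\sZ^0_t\rangle+\int_0^t\ell_0(0,\tilde Y^N_s)ds$. Let $\tilde z^N,\tilde u^N,a^N$ be the pairings of $\bpsi\proj2,\bpsi\proj3,\ba$ with $\sZ^0$. By \eqref{eq:ito} and \eqref{eq:reg},
\[
dJ^N_t=\eta\,\Pi^N_tg(a^N_t)dt+\sigma\tilde z^N_tdW_t+\eps\tilde u^N_tdB_t,\qquad J^N_T=F^N .
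\]
For $\gamma>0$, let $|f|_\gamma^2:=\E\int_0^Te^{\gamma t}f_t^2dt$ and $e_N^2:=\sigma^2|\tilde z^N-\tilde z|_\gamma^2+\eps^2|\tilde u^N-\tilde u|_\gamma^2$. It\^o's formula for $e^{\gamma t}(J^N_t-J_t)^2$ and Young's inequality give
\[
e_N^2\le e^{\gamma T}\E|F^N-F|^2+\frac{\eta^2}\gamma\big|\Pi^Ng(a^N)-g(a)\big|_\gamma^2 .
\]
By the contraction property,
\[
\big|\Pi^Ng(a^N)-g(a)\big|_\gamma\le|g(a^N)-g(a)|_\gamma+|(\Pi^N-I)g(a)|_\gamma\le C_\eps e_N+o(1),
\]
where $C_\eps$ depends on neither $N$ nor $\gamma$. Fixing $\gamma$ large, we obtain $e_N\to0$. Hence $a^N\to a$ and
\begin{equation}\label{eq:residual}
\Pi^Ng(a^N)-g(a^N)\longrightarrow0\quad\text{in }L^2(dt\otimes dQ).
\end{equation}

\emph{Step 3: verification.} Take any strategy with $|\theta|\le1/\eps$, enlarging its space if necessary so that $(W,B)$ is a Brownian motion. All coordinates of $\sZ^\theta$ have moments of every order. Put $a^\theta_t:=\langle\ba_t,\sZ^\theta_t\rangle$. As in \citet{AHM}, apply \eqref{eq:ito} to $\langle\bpsi_t,\sZ_t^\theta\rangle$ and take expectations. Using \eqref{eq:reg} and $\nu\bpsi\proj2+\bpsi\proj3=\nu\by-2\eta\ba$, we find
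\begin{align*}
\E\int_0^T\ell_0\big(\theta_t,\langle\by_t,\sZ^\theta_t\rangle\big)dt
={}&\bpsi_0^\ew+\eta\,\E\int_0^T\big(\theta_t^2-2\theta_ta^\theta_t+g(a^\theta_t)\big)dt\\
&+\eta\,\E\int_0^T\big(\langle\mathcal Q_t(\ba_t),\sZ^\theta_t\rangle-g(a^\theta_t)\big)dt .
\end{align*}
By Girsanov's theorem, the law of $(P,X+\eps B)$ has a density with respect to that of $(S,x+\eps B)$. Its $L^2$ norm is bounded uniformly over $|\theta|\le1/\eps$. By Cauchy--Schwarz and \eqref{eq:residual}, the last term is thus $o(1)$, uniformly in $\theta$. The same density bound and $\|\Delta^N-\Delta\|_4\to0$ allow us to replace $\langle\by_t,\sZ_t^\theta\rangle$ by $Y_t+\eps B_t$. Therefore, uniformly in $\theta$,
\begin{equation}\label{eq:verif}
\C^\eps(\theta):=\E\int_0^T\ell_0(\theta_t,Y_t+\eps B_t)dt=\bpsi_0^\ew+\eta\,\E\int_0^T\big(\theta_t^2-2\theta_ta^\theta_t+g(a^\theta_t)\big)dt+o(1).
\end{equation}
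The last integrand is nonnegative, and it vanishes for $\theta=\theta^{\eps,N}$. So both $\bpsi_0^\ew$ and $\C^\eps(\theta^{\eps,N})$ converge to $\inf_{|\theta|\le1/\eps}\C^\eps(\theta)$.

\emph{Step 4: removing the regularization.} The distance property gives, for every strategy,
\[
\big|\sqrt{\C^\eps(\theta)+cT}-\sqrt{\C(\theta)+cT}\big|\le\eps T\sqrt\kappa/2 .
\]
Since $v\le v_{1/\eps}\le\C(0)$, the inner upper limit in (i) is at most $C(\eps+v_{1/\eps}(x)-v(x))$. Theorem~\ref{thm:exist}(i) and Lemma~\ref{lem:int} now give (i).

Suppose that $v$ is differentiable at $x$, and let $\C(\theta^n)\to v(x)$. By uniqueness, every limit in Lemma~\ref{lem:compact} satisfies $\theta=\vartheta(P)$. Taking $G=\vartheta$, with values in $L^2([0,T])$, shows that $\int_0^T|\theta_t^n-\vartheta_t(P^n)|^2dt\to0$ in probability. If (ii) failed, (i) would provide a sequence $\theta^{\eps_n,N_n}$ contradicting this.

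Finally, $\theta^{\eps,N}$ is a non-anticipative functional of the independent pair $(W,B)$. By Fubini's theorem, some fixed path of $B$ gives a bounded $W$-adapted speed of cost at most $\C(\theta^{\eps,N})$. Together with (i), this proves (iii).
\end{proof}

\begin{rem}[Comparison with the original theorem]
By (iii), for signature payoffs $w-h-v(x)$ is the value studied by \citet{AHM}. By Lemma~\ref{lem:int}, $\vartheta^\pm$ have the moments required in their admissible class. Formula \eqref{eq:foc} is their feedback formula, with $z$ and $u$ in place of the two signature series. By Chebyshev's inequality, for large $N$ the speed limit in \eqref{eq:feedback} is active only on a set of $dt\otimes dQ$ measure $O(\eps^2)$. We give no rate in $N$, and the theorem makes no claim about the plain truncation of the shuffle product used in their experiments.
\end{rem}

\subsection{Sharpness of the results: two examples}

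\begin{prop}[Above the critical impact]\label{prop:above}
If $\nu^2>2\eta\kappa$, then $v(x)=-\infty$ for the signature payoff $H=-P_T^3/3$, for all $T$, $\mu$ and $x$. This holds already over bounded deterministic speeds.
\end{prop}

\begin{proof}
Here $\Delta_t=-P_t^2-\sigma^2(T-t)$. Let $k:=\nu^3/(2\eta)$ and $0<\delta\le1$. Take $X=x+f$, where $f(t)=1/(k(T+\delta-t))$ on $[T/2,T]$, and $f$ is linear on $[0,T/2]$ with $f(0)=0$. The cost on $[0,T/2]$ is bounded in $\delta$. On $[T/2,T]$ we have $\dot f=kf^2$ and $Y_t=x+f+(S_t+\nu f)^2+\sigma^2(T-t)$. Hence
\[
\E\,\ell_0(\dot f,Y_t)=\nu^4\Big(\frac\kappa2-\frac{\nu^2}{4\eta}\Big)f^4+O(1+f^3).
\]
The leading coefficient is negative, so the integral tends to $-\infty$ as $\delta\to0$.
\end{proof}

\begin{prop}[Failure of uniqueness]\label{prop:kink}
Assume \eqref{eq:sub} and $\mu=0$, and let $0<t_1<t_2<T$. For $n$ large enough, the payoff $H=n\operatorname{sgn}(P_{t_2}-P_{t_1})(P_T-P_{t_2})$ has two optimal strategies with different laws at $x=0$.
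\end{prop}

\begin{proof}
The delta is $n\operatorname{sgn}(P_{t_2}-P_{t_1})\mathbf 1_{t>t_2}$. The functional $I(f):=\int_0^T\ell_0(\dot f,f-\mathbf 1_{t>t_2})dt$ is strictly convex and coercive on $\{f\in H^1:f(0)=0\}$. Its minimum given $f(t_2)=y$ is $A_1y^2+A_2(y-1)^2$, with $A_1,A_2>0$. So its minimizer satisfies $f^*(t_2)>0$. On $[0,t_2]$ it solves $2\eta\ddot f=\kappa f$, whence $0<f^*(t_1)<f^*(t_2)$.

For $X=nf^*$, the probability that $P_{t_2}>P_{t_1}$ tends to one. The cost is thus $n^2(I(f^*)+o(1))$. A strategy with $X_{t_1}=0$ a.s.\ costs, path by path, at least $n^2\min\{I(f):f(0)=f(t_1)=0\}$. This is strictly larger for large $n$. An optimal strategy therefore has $Q(X_{t_1}\ne0)>0$. The reflection $(W,\theta)\mapsto(-W,-\theta)$ preserves the cost, so we may assume $Q(X_{t_1}>0)>0$.

Keep $\theta$ and the increments of $W$ after $t_1$. Replace $W$ on $[0,t_1]$ by an independent Brownian motion, and put the old $\F_{t_1}$ into the initial $\sigma$-field. This does not change the cost. Conditioning on an initial event, or on its complement, gives a strategy, and the costs average to $v(0)$. So conditioning on $\{X_{t_1}>0\}$ gives an optimal strategy with $X_{t_1}>0$ a.s. Its reflection is optimal and has $X_{t_1}<0$ a.s.
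\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:compact}}

By \eqref{eq:ell}, $(\theta^n,Y^n)$ is bounded in $L^2$. The $\frac12$-H\"older seminorm of $X^n$ is then bounded in $L^2$, so $(W^n,X^n)$ is tight. By Skorokhod's theorem, we may assume that a subsequence converges uniformly a.s.\ to some $(W,X)$. The independence of the future increments of $W^n$ from the past of $(W^n,X^n)$ passes to the limit. So $W$ is a Brownian motion in the augmented filtration of $(W,X)$.

By \eqref{eq:entropy} and lower semicontinuity of the entropy, the laws of $P^n$ and $P$ are uniformly absolutely continuous with respect to $\W$. By Lusin's theorem, $G$ is continuous on compact sets of $\W$-measure arbitrarily close to one. It follows that $G(P^n)\to G(P)$ in probability. Taking $G=\Delta$, with values in $L^2([0,T])$, gives $Y^n\to Y$ in measure.

Consequently $X$ is absolutely continuous, and $(\theta^n,Y^n)$ converges weakly in $L^2$ to $(\theta,Y)$, where $\theta=\dot X$. By the distance property, $\C(\theta)\le\lim\C(\theta^n)=v(x)$. So $\theta$ is optimal and the distances converge. In a Hilbert space, weak convergence and convergence of the norms imply strong convergence. \qed

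\subsection{Proof of Lemma \ref{lem:foc}}

\emph{Step 1: the first-order condition.} Let $M:=V+\int_0^\cdot\ell\,dt$, a uniformly integrable martingale. Take a bounded progressive $\phi$ such that $I:=\int_0^\cdot\phi\,dW$ and $\int_0^T|\phi z|dt$ are bounded. Under the measure $\mathcal E(e\nu I/\sigma)_TQ$, the speed $\theta+e\phi$ generates the same price $P$. Hence
\[
e\longmapsto\E\Big[\mathcal E(e\nu I/\sigma)_T\int_0^T\ell\Big(\theta_t+e\phi_t,\ Y_t+e\int_0^t\phi_sds\Big)dt\Big]
\]
is minimal at $e=0$. We may differentiate by dominated convergence. The process $MI-\sigma\int_0^\cdot\phi z\,dt$ is a local martingale of class (D), so $\E(M_TI_T)=\sigma\E\int_0^T\phi z\,dt$. With Fubini's theorem, we obtain
\[
\E\int_0^T\phi_t\big(\nu z_t+\ell_\theta(\theta_t,Y_t)+u_t\big)dt=0 .
\]
Choose for $\phi$ the sign of the bracket, cut off at localizing stopping times. Since $\ell_\theta=2\eta\theta-\nu Y$, this gives \eqref{eq:foc}.

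\emph{Step 2: the bounds.} The first bound in \eqref{eq:bounds} follows from Cauchy--Schwarz and \eqref{eq:ell}. Stopping all trading at time $t$ leaves a conditional cost of at most $C(1+X_t^2+m_t)$. If $V_t$ exceeded this quantity with positive probability, stopping on that event would improve the strategy. The second bound follows for each $t$, and for all $t$ simultaneously by right-continuity.

\emph{Step 3: the change of measure.} Insert $\sigma dW=\sigma dW^0-\nu\theta\,dt$ and \eqref{eq:foc} into \eqref{eq:V}:
\begin{equation}\label{eq:V0}
dV_t=\big(\eta\theta_t^2+\theta_tu_t-\ell(0,Y_t)\big)dt+\sigma z_tdW^0_t+dM^\perp_t .
\end{equation}
Let $\Lambda:=\mathcal E(-\frac\nu\sigma\int_0^\cdot\theta\,dW)$, $\tau_n:=T\wedge\inf\{t:\int_0^t\theta_s^2ds\ge n\}$ and $Q^n:=\Lambda_{\tau_n}Q$. Under $Q^n$, the price agrees up to $\tau_n$ with a process of law $\W$. By Doob's inequality, $\E^n(\sup_{t\le\tau_n}m_t+\int_0^{\tau_n}\Delta_t^2dt)$ is bounded in $n$.

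Since $[M^\perp,W]=0$, the last two terms of \eqref{eq:V0}, stopped at $\tau_n$, form a $Q^n$-local martingale. By \eqref{eq:bounds} and \eqref{eq:V0}, its supremum is integrable. Put $f(t):=\E^n\int_0^{t\wedge\tau_n}\theta_s^2ds$. Taking expectations and using $V_0\ge0$, \eqref{eq:bounds} and Young's inequality, we get
\[
\frac\eta2f(t)\le C\Big(1+\E^nX^2_{t\wedge\tau_n}+\E^n\int_0^{t\wedge\tau_n}X_s^2ds\Big).
\]
For every $\gamma>0$ we have $X_t^2\le x^2+\gamma\int_0^t\theta_s^2ds+\gamma^{-1}\int_0^tX_s^2ds$. Also $\E^nX^2_{s\wedge\tau_n}\le2x^2+2Tf(s)$. Choosing $\gamma$ small gives $f(t)\le C+C\int_0^tf(s)ds$. By Gronwall's lemma, $f(T)\le C$ uniformly in $n$. Therefore
\[
\E\Lambda_T\ge Q^n(\tau_n=T)\ge1-C/n .
\]
Thus $\Lambda$ is a strictly positive martingale. We take $Q^0:=\Lambda_TQ$ and note that $1/\Lambda=D^\theta$. \qed

\subsection{Proof of Lemma \ref{lem:order}}

\emph{Step 1: coupling.} Give $(P,X^1,X^2)$ the law $Q^0:=\W(dp)K^1(p,\cdot)K^2(p,\cdot)$. The kernels are non-anticipative, so $W^0$ is a Brownian motion in the joint filtration, as in \citet{YW}. Each $D^i:=D^{\theta^i}$ has expectation one and is therefore a martingale. Under $Q^i:=D^i_TQ^0$, the pair $(P,X^i)$ has its original law. So $\theta^i$ is optimal, and Lemma~\ref{lem:foc} applies to $V^i,u^i,z^i$ computed in the joint filtration. For any pair of processes, write $\delta f:=f^2-f^1$ and $\bar f:=(f^1+f^2)/2$. The price is common, so $\delta Y=\delta X$.

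\emph{Step 2: exchanging strategies.} Fix $t$ and an event in $\F_t$. Follow $\theta^2$, but on that event switch to the speed $\theta^1$ after time $t$. On that event the density becomes $D^2_tD^1_T/D^1_t$, and the remaining conditional cost is
\[
V^1_t+u^1_t\,\delta X_t+\frac\kappa2(T-t)(\delta X_t)^2 .
\]
By optimality, this is a.s.\ at least $V^2_t$. Exchanging the indices and using right-continuity, we obtain at all times
\[
u^2\delta X-\frac{\kappa T}2(\delta X)^2\le\delta V\le u^1\delta X+\frac{\kappa T}2(\delta X)^2 .
\]
Put $A:=\kappa T\delta X-\delta u$. These inequalities and \eqref{eq:foc} give
\begin{gather}
A\,\delta X\ge0,\qquad|\delta V|\le\big(|u^1|+|u^2|+\kappa T|\delta X|\big)|\delta X|,\label{eq:exchange}\\
2\eta\,\delta\theta=(\nu-\kappa T)\delta X+A-\nu\,\delta z .\label{eq:dfoc}
\end{gather}
So far we have not used $x_1<x_2$.

\emph{Step 3: the gap stays positive.} Let $\varsigma$ be the first time at which the continuous process
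\[
m_t+\sum_{i=1,2}\Big(|X^i_t|+\int_0^t\big(|\theta^i_s|^2+|Y^i_s|^2\big)ds\Big)
\]
reaches a large level $k$, capped at $T$. For $n>1/\delta X_0$, let $\tau:=\varsigma\wedge\inf\{t:\delta X_t\le1/n\}$. Constants below may depend on $k$ but not on $n$. On $[0,\tau]$, define
\[
q:=\frac{\delta V}{\delta X},\qquad\zeta:=\frac{\delta z}{\delta X},\qquad\rho:=\frac{\delta\theta}{\delta X}=\frac d{dt}\log\delta X,\qquad \Theta:=\Big(\int_0^\tau\zeta_t^2dt\Big)^{1/2}.
\]
By \eqref{eq:bounds} and \eqref{eq:exchange}, $|u^1|+|u^2|+|q|\le C$ on this closed interval. As $A\ge0$ there, \eqref{eq:dfoc} gives $2\eta\rho^-\le\kappa T+\nu|\zeta|$. Since $\delta X\le k$, it follows that
\begin{equation}\label{eq:rho}
\int_0^\tau|\rho_t|dt=\log\frac{\delta X_\tau}{\delta X_0}+2\int_0^\tau\rho_t^-dt\le C(1+\Theta).
\end{equation}

By \eqref{eq:V0}, the $Q^0$-drift of $\delta V$ is $\bar\theta(2\eta\,\delta\theta+\delta u)+\bar u\,\delta\theta-(\kappa\bar Y-\mu)\delta X$. By \eqref{eq:foc}, $2\eta\,\delta\theta+\delta u=\nu(\delta X-\delta z)$. Since $\delta X$ is absolutely continuous, we get $dq=b\,dt+dM$, where
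\[
b=\nu\bar\theta(1-\zeta)+(\bar u-q)\rho-\kappa\bar Y+\mu,\qquad dM=\sigma\zeta\,dW^0+\frac{d(\delta M^\perp)}{\delta X}.
\]
Here $M$ is a $Q^0$-local martingale with $[M,M]_\tau\ge\sigma^2\Theta^2$. By \eqref{eq:rho} and Cauchy--Schwarz, $\int_0^\tau|b_t|dt\le C(1+\Theta)$. It\^o's formula for the bounded process $q^2$ now gives
\[
\sigma^2\Theta^2\le C(1+\Theta)-2\int_0^\tau q_{t-}\,dM_t .
\]
The same holds with $\tau$ replaced by any smaller stopping time. After localization, we obtain $\E^0\Theta^2\le C$.

If $\delta X$ vanishes somewhere on $[0,\varsigma]$, then $\delta X_\tau=1/n$, and \eqref{eq:rho} gives $\log(n\,\delta X_0)\le C(1+\Theta)$. This event thus has probability at most $C/\log(n\,\delta X_0)$. Let $n\to\infty$, and then $k\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:branch}}

We keep the notation of the previous proof. Relations \eqref{eq:exchange} and \eqref{eq:dfoc} hold, now in the filtration of $P$, where $V^i$ and $u^i$ are continuous. By assumption, $\delta X\ge0$ and $\delta X_0=A_0=0$.

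We first check that $A\ge0$. On $\{\delta X>0\}$ this is \eqref{eq:exchange}. On $\{\delta X=0\}$ we have $\delta V=0$. For a.e.\ time in this set, $\delta\theta=0$, and $\delta z=0$ by the occupation times formula. Then \eqref{eq:dfoc} gives $A=0$. Hence $A\ge0$ at almost all times, and at all times by continuity.

Let $W^i$ be the Brownian motion of the $i$-th strategy, and write $du^i=-\ell_y(\theta^i,Y^i)dt+\sigma U^idW^i$. We work under $Q^2$. Since $\sigma dW^1=\sigma dW^2+\nu\,\delta\theta\,dt$,
\begin{align*}
d(\delta V)&=-\big(\ell(\theta^2,Y^2)-\ell(\theta^1,Y^1)+\nu z^1\delta\theta\big)dt+\sigma\,\delta z\,dW^2,\\
dA&=\big((\kappa T-\nu+\nu U^1)\delta\theta+\kappa\,\delta X\big)dt-\sigma\,\delta U\,dW^2 .
\end{align*}
Both drifts are bounded in absolute value by $\Gamma(|\delta\theta|+\delta X)$, where
\[
\Gamma:=C\big(1+|\theta^1|+|\theta^2|+|Y^1|+|Y^2|+|z^1|+|U^1|\big),\qquad C\ge1 .
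\]
Note that $\int_0^T\Gamma_t^2dt<\infty$ a.s.

Let $\tau:=T\wedge\inf\{t:\delta X_t+A_t>0\}$. Fix $k>0$ and $\gamma\in(0,1)$. Let $\tau'$ be the first time $t\ge\tau$ at which $\int_\tau^t\Gamma_s^2ds\ge\gamma^2$ or $|u^1_t|+|u^2_t|+\kappa T\delta X_t\ge k$, capped at $T$. Put $\Theta:=(\int_\tau^{\tau'}|\delta\theta_t|^2dt)^{1/2}$. Then $\Theta\le\gamma$ and $\tau'-\tau\le\gamma^2$. On $[\tau,\tau']$ we have $\delta X\le\gamma\Theta$ and $|\delta V|\le k\gamma\Theta$, and each of the two drift terms has total variation at most $2\gamma\Theta$.

The martingale part of $\delta V$ on this interval is thus bounded by $(k+2)\gamma\Theta$. The BDG inequality for continuous local martingales, with exponent $1/2$, gives
\[
\E\Big[\Big(\int_\tau^{\tau'}|\delta z_t|^2dt\Big)^{1/4}\Big]\le C_k\sqrt\gamma\;\E\sqrt\Theta .
\]
Next we use Lenglart's inequality \citep[Proposition~IV.4.7]{RY}. If a nonnegative continuous adapted process $\mathsf a$ and a continuous adapted increasing process $\mathsf b$, both null at zero, satisfy $\E\mathsf a_\varrho\le\E\mathsf b_\varrho$ for all stopping times $\varrho\le T$, then $\E\sup_t\sqrt{\mathsf a_t}\le3\,\E\sqrt{\mathsf b_T}$. By Fatou's lemma, this applies to $A_{\cdot\wedge\tau'}$ and the total variation of its drift term. Hence
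\[
\E\sup_{t\le\tau'}\sqrt{A_t}\le3\sqrt{2\gamma}\;\E\sqrt\Theta .
\]
Inserting these estimates in \eqref{eq:dfoc} yields $\E\sqrt\Theta\le C_k\sqrt\gamma\,\E\sqrt\Theta$. For small $\gamma$, this forces $\Theta=0$. Then $\delta X=A=0$ on $[\tau,\tau']$, so $\tau'=\tau$ a.s. But $\tau'>\tau$ on $\{\tau<T,\ |u^1_\tau|+|u^2_\tau|<k\}$. As $k$ is arbitrary, $\tau=T$ a.s. \qed

\subsection{Proof of Lemma \ref{lem:int}}

\emph{Step 1: exponential moments.} Here $M^\perp=0$. By \eqref{eq:foc}, \eqref{eq:ell} and \eqref{eq:bounds}, $\nu^2z^2=(\ell_\theta+u)^2\le8\eta\ell+4\kappa TV$. Set
\[
\alpha_t:=\frac{\nu^2}{\sigma^2(8\eta+2\kappa Tt)},\qquad \Psi_t:=\exp\Big(\alpha_tV_t+\frac12\int_0^t\alpha_s\ell(\vartheta_s,Y_s)ds\Big).
\]
The drift of $\Psi$, divided by $\Psi$, is
\[
\dot\alpha V-\frac\alpha2\ell+\frac{\alpha^2\sigma^2}2z^2\le\Big(\dot\alpha+\frac{2\kappa T\sigma^2}{\nu^2}\alpha^2\Big)V+\alpha\Big(\frac{4\eta\sigma^2}{\nu^2}\alpha-\frac12\Big)\ell\le0 .
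\]
So $\Psi$ is a supermartingale, and $\E^Q\exp(\frac{\alpha_T}2\int_0^T\ell\,dt)\le e^{\alpha_0(v(x)+cT)}$. With \eqref{eq:ell}, this bounds the first term in \eqref{eq:exp}.

Write $D=D^\vartheta$, $I:=\frac\nu\sigma\int_0^\cdot\vartheta\,dW$ and $\Sigma:=[I,I]$. Then $D^\beta=\mathcal E(2\beta I)^{1/2}e^{(\beta^2+\beta/2)\Sigma}$. By Cauchy--Schwarz,
\[
\E^\W D_T^{1+\beta}=\E^QD_T^\beta\le\big(\E^Qe^{(2\beta^2+\beta)\Sigma_T}\big)^{1/2}.
\]
Decreasing $\beta$ completes the proof of \eqref{eq:exp}.

\emph{Step 2: bounded speeds.} Let $\tau_k:=T\wedge\inf\{t:\Sigma_t\ge k\}$. The price feedback $\vartheta^k:=\vartheta\mathbf 1_{[0,\tau_k]}$ has density $D_{\tau_k}$, and
\[
\C(\vartheta^k)+cT=\E^\W\Big[D_{\tau_k}\int_0^T\ell(\vartheta^k_t,X_{t\wedge\tau_k}-\Delta_t)dt\Big].
\]
The variable inside the expectation converges a.s., since $\tau_k=T$ for large $k$. It is at most
\[
C\,\E^\W(D_T\Sigma_T\,|\,\F_{\tau_k})+C\sup_{t\le T}D_t\,\Big(1+\int_0^T\Delta_t^2dt\Big).
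\]
By \eqref{eq:exp} and the inequalities of Doob and H\"older, this family is uniformly integrable. Hence $\C(\vartheta^k)\to v(x)$.

For fixed $k$, project $\vartheta^k$ on $[-L,L]$. The resulting speeds are bounded in $L^2([0,T])$ by a deterministic constant, and they converge there to $\vartheta^k$ as $L\to\infty$. Their densities therefore converge in probability and are bounded in $L^4(\W)$. Their pathwise costs converge and are dominated by $C_k(1+\int_0^T\Delta_t^2dt)$. So their costs tend to $\C(\vartheta^k)$, which proves $v_L(x)\to v(x)$.

\emph{Step 3: signature payoffs.} We now keep $Q$ and $W$ fixed. Let $\sP^\phi$ and $Y^\phi$ correspond to the speed $\vartheta+\phi$. Differentiating $s\mapsto\sP^\phi_s\otimes\sP_s^{-1}$ gives the variation of constants formula used by \citet{AHM}:
\begin{equation}\label{eq:voc}
\sP^\phi_t-\sP_t=\nu\int_0^t\phi_s\,\sP^\phi_s\otimes\word2\otimes\sP_s^{-1}\otimes\sP_t\,ds .
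\end{equation}
It follows that
\begin{equation}\label{eq:Ylip}
\sup_{t\le T}|Y^\phi_t-Y_t|\le\Gamma^\phi\int_0^T|\phi_s|ds,\qquad
\Gamma^\phi:=1+\nu\sup_{s\le t\le T}\big|\langle\xi_t\proj2,\sP^\phi_s\otimes\word2\otimes\sP_s^{-1}\otimes\sP_t\rangle\big| .
\end{equation}
The coordinates of $\sP_s^{-1}$ are polynomials in those of $\sP_s$. By BDG and induction on the length of words, all moments of $\Gamma^\phi$ and of $\sup_t|Y_t|$ are bounded in terms of the moments of $\int_0^T(|\vartheta|+|\phi|)dt$. Those of $\int_0^T|\vartheta|dt$ are finite by \eqref{eq:exp}.

For bounded progressive $\phi$, \eqref{eq:voc} shows that $\Gamma^{e\phi}\to\Gamma^0$ in every $L^r$ as $e\to0$. Expand the inequality $\C(\vartheta+e\phi)\ge\C(\vartheta)$, divide by $|e|$, and let $e\to0$ from both sides. By \eqref{eq:Ylip}, we obtain
\[
\Big|\E\int_0^T\ell_\theta(\vartheta_t,Y_t)\phi_t\,dt\Big|\le\E\Big[\Xi\int_0^T|\phi_t|dt\Big],\qquad\Xi:=\Gamma^0\int_0^T|\ell_y(\vartheta_t,Y_t)|dt .
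\]
Hence $|2\eta\vartheta_t-\nu Y_t|\le\E(\Xi\,|\,\F_t)$ a.e. Since $\Xi$ has all moments, $\E\int_0^T|\vartheta_t|^rdt<\infty$ for every $r\ge1$.

Finally, choose $\phi$ so that $\vartheta+\phi$ is the projection of $\vartheta$ on $[-L,L]$. Then $|\phi|\le|\vartheta|\wedge(\vartheta^2/L)$. By \eqref{eq:Ylip} and the distance property, $\C(\vartheta+\phi)\le v(x)+C/L$ for $L\ge1$. \qed

\end{document}
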